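\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\HP}{H^{\mathrm{dyn}}}
\newcommand{\HR}{\overline{H}^{\mathrm{dyn}}}
\newcommand{\HA}{\widehat{H}^{\mathrm{dyn}}}
\newcommand{\Hd}{H_{\mathrm{dyn}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Quantum Dynamical Entropy Beyond Projective Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamical entropy of a unitary $U$ on $\mathbb{C}^d$ is the largest amount by which $U$ can raise the entropy rate of a repeated L\"{u}ders measurement. S\l omczy\'{n}ski and Szczepanek asked whether it can increase when projective measurements (PVMs) are replaced by rank-1 POVMs. We prove that it cannot for qubits, and that it does for some unitary in every dimension $d\geq32$. We also estimate the entropy of every unitary in high dimension. Let $\delta=1-|\tr U/d|^2$, and let $\Phi$ be the largest eigenvalue of the matrix $(1-\cos(\theta_j-\theta_l))/d$ formed from the eigenphases of $U$. The PVM entropy differs from $\delta\ln d$ by at most one. Up to absolute constant factors and an additive error $o(\ln d)$, uniform in $U$, the entropy is $\Phi\ln d$ for rank-1 POVMs and $\sqrt{\delta}\ln d$ for POVMs of arbitrary rank. Each enlargement of the class of measurements can therefore gain a fixed fraction of $\ln d$. The lower bounds rest on a construction of orthonormal bases with an arbitrarily prescribed pattern of mutual unbiasedness. For the generalized Toffoli gate and large $d$, the rank-1 POVM entropy lies between $5.3019/\sqrt d$ and $5.3020/\sqrt d$, while the PVM entropy is asymptotic to $8\ln d/d$.
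\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a quantum memory has a small defect: at each tick of the clock it reverses the sign of one of its $d$ basis vectors. We measure the memory after every tick and try to make the defect produce as much randomness as possible. An ideal von Neumann detector would repeat its first reading forever if the memory were sound, and the best such detector obtains about $8\ln d/d$ nats per tick from the defect. An unsharp detector gives a random record even for a sound memory, so it is only fair to subtract that background. One might expect that nothing is then left of its advantage. In fact, a well-chosen unsharp detector obtains about $5.3/\sqrt d$ nats above its background. This paper is about the size of such effects for arbitrary unitary dynamics.

The entropy rate of the record of a repeatedly measured system was considered by Srinivas \cite{Sri78}, Pechukas \cite{Pec82}, Beck and Graudenz \cite{BecGra92}, and later by Crutchfield and Wiesner \cite{CruWie08}. S\l omczy\'{n}ski and \.{Z}yczkowski \cite{SloZyc94}, see also \cite{Slo03}, separated the contribution of the dynamics from that of the measurement. Maximizing the former over measurements gives an analogue of the Kolmogorov--Sinai entropy that is non-trivial in finite dimension.

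S\l omczy\'{n}ski and Szczepanek \cite{SloSzc17} studied two versions of this invariant, the \textit{PVM-} and the \textit{POVM-dynamical entropy}, both defined with rank-1 measurements. They gave the first for qubits, bounded its Haar average, and related its maximizers to complex Hadamard matrices. They left open whether the two invariants ever differ. They also pointed to measurements of higher rank, whose records need not be Markovian, as a further difficulty. Later work has treated the dependence on the time between measurements \cite{AndWri18,Ortetal22}. To our knowledge, the comparison problem has remained open in every dimension $d\geq2$.

We show that the choice of the class of measurements matters already at the leading order $\ln d$. Projective measurements, rank-1 POVMs and general POVMs are governed by three different functions of the spectrum. If $\lambda,\lambda'$ are two independently chosen eigenvalues of the unitary, these functions are, up to constant factors,
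\[
\E|\lambda-\lambda'|^2,\qquad \big(\E|\lambda-\lambda'|^4\big)^{1/2},\qquad \big(\E|\lambda-\lambda'|^2\big)^{1/2}.
\]
For PVMs we find the exact coefficient of $\ln d$. For the other two classes our upper and lower bounds on the coefficient differ by the factors $2\sqrt3$ and $4\pi$, respectively.

Sec.~\ref{BASIC} contains the definitions and the main theorem. In Sec.~\ref{UPPER} we treat PVMs and prove the upper bounds. In Sec.~\ref{BASES} we attach to every graph a family of bases, which we use in Sec.~\ref{HIGH} to prove the lower bounds. In Sec.~\ref{QUBITS} we show that the two entropies of \cite{SloSzc17} coincide for qubits, and in Sec.~\ref{TOFFOLI} that the defect described above separates them for all $d\geq32$.

\section{Three dynamical entropies - definitions and main result\label{BASIC}}

We write $\tau:=\tr/d$ for the normalized trace on $\mathbb{C}^d$, $\eta(x):=-x\ln x$ with $\eta(0):=0$, $h(x):=\eta(x)+\eta(1-x)$, and $x_+:=\max(x,0)$. A \textsl{POVM} is a finite list $\Pi=(\Pi_a)$ of non-zero positive operators with sum $\I$. It is a \textsl{PVM} if they are projections, and it is \textsl{normalized} if they have equal traces.

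Start from the maximally mixed state and alternate the L\"{u}ders instrument of $\Pi$ with $U\in\mathsf{U}(d)$. The string $(a_1,\ldots,a_n)$ is then recorded with probability
\begin{equation}
\tau(K^*K),\qquad K:=\sqrt{\Pi_{a_n}}\,U\cdots U\sqrt{\Pi_{a_2}}\,U\sqrt{\Pi_{a_1}}. \label{process}
\end{equation}
This process is stationary. Let $H(U,\Pi)$ be its entropy rate, and put
\[
\Hd(U,\Pi):=H(U,\Pi)-H(\I,\Pi).
\]
We consider the suprema of $\Hd(U,\Pi)$ over three classes:
\begin{itemize}
\item $\HP(U)$, over rank-1 PVMs;
\item $\HR(U)$, over normalized rank-1 POVMs;
\item $\HA(U)$, over all POVMs.
\end{itemize}
The first two are the PVM- and POVM-dynamical entropies of \cite{SloSzc17}. All three depend only on the spectrum of $U$, and $0\leq\HP\leq\HR\leq\HA$.

For two POVMs $(E_a)$ and $(F_b)$, let $J(U)$ denote the mutual information of the joint distribution
\begin{equation}
p_U(a,b):=\tau(F_bUE_aU^*). \label{joint}
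\end{equation}
Its marginals $\tau(E_a)$ and $\tau(F_b)$ do not depend on $U$. Since $p_U(a,b)\leq d\,\tau(E_a)\tau(F_b)$, we have $0\leq J(U)\leq\ln d$.

A rank-1 POVM can be described by a random unit vector $x$, which spans the range of $\Pi_a$ with probability $\tau(\Pi_a)$. The only constraint is $\E|x\rangle\langle x|=\I/d$. The record is a Markov chain, so taking $E=F=\Pi$ in (\ref{joint}) and an independent copy $y$ of $x$, we get
\begin{equation}
\Hd(U,\Pi)=J(\I)-J(U)=d\,\E\big[\eta(|\langle y|U|x\rangle|^2)-\eta(|\langle y|x\rangle|^2)\big]. \label{rankone}
\end{equation}
This depends only on the law of $x$. Hence any finitely supported law with rational weights may be used in $\HR$, as it can be normalized by listing vectors repeatedly. Our upper bounds for $\HR$ will hold for all rank-1 POVMs, normalized or not.

Let $U\in\mathsf{U}(d)$ and $U'\in\mathsf{U}(d')$. Measuring $U\oplus U'$ with the union of two POVMs, one on each summand, produces a mixture of the two records with weights proportional to $d$ and $d'$. Therefore
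\begin{equation}
(d+d')\,\mathcal{H}(U\oplus U')\geq d\,\mathcal{H}(U)+d'\,\mathcal{H}(U')\qquad\text{for }\mathcal{H}\in\{\HR,\HA\}. \label{sum}
\end{equation}

Next, let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $U$. We define
\[
\delta(U):=1-|\tau(U)|^2,\qquad D_U:=\frac1d\big(1-\re\lambda_j\overline{\lambda_l}\big)_{j,l=1}^d,
\]
and we let $\Phi(U)$ be the largest eigenvalue of $D_U$. With respect to the inner product $\tau(X^*Y)$, every unitary $V$ is a unit vector in the space of $d\times d$ matrices. Denote by $\mathcal{P}_V$ the orthogonal projection onto it. The operator
\begin{equation}
\mathcal{P}_{\I}-\tfrac12(\mathcal{P}_U+\mathcal{P}_{U^*}) \label{choi}
\end{equation}
is represented by $D_U$ on the matrices diagonal in a fixed eigenbasis of $U$, and vanishes on their orthogonal complement. It is traceless and has at most one positive and two negative eigenvalues. Its non-zero eigenvalues are thus the non-zero terms of
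\begin{equation}
\Phi,\quad-\beta\Phi,\quad-(1-\beta)\Phi\qquad\text{for some }\beta\in[0,1]. \label{eigen}
\end{equation}
In particular, $\frac32\Phi^2\leq\tr D_U^2\leq2\Phi^2$. Since $\tr D_U^2=\frac14\E|\lambda-\lambda'|^4$ and $\delta=\frac12\E|\lambda-\lambda'|^2$, this gives the moments displayed in the introduction. The largest eigenvalue of $\mathcal{P}_V-\mathcal{P}_U$ is $\sqrt{\delta(U^*V)}$. Using this in (\ref{choi}), and testing $D_U$ on a constant vector, we see that $\delta\leq\Phi\leq\sqrt\delta$.

\begin{theorem}[three growth laws]\label{main}
There is a sequence $\varepsilon_d\to0$ such that for all $d\geq2$ and all $U\in\mathsf{U}(d)$:
\begin{enumerate}
\item[(i)] $\delta(U)\ln d-1\leq\HP(U)\leq\delta(U)\ln d+\ln2$, and the upper bound holds for PVMs of any rank;
\item[(ii)] $\displaystyle\Big(\frac{\Phi(U)}{2\sqrt3}-\varepsilon_d\Big)\ln d\leq\HR(U)\leq\Phi(U)\ln(d+1)+\ln2$;
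\item[(iii)] $\displaystyle\Big(\frac{\sqrt{\delta(U)}}{4\pi}-\varepsilon_d\Big)\ln d\leq\HA(U)\leq\sqrt{\delta(U)}\ln(d+1)+\ln2$.
\end{enumerate}
\end{theorem}

The proof occupies the next three sections.

\section{Projective measurements and upper bounds\label{UPPER}}

\begin{proof}[Proof of Theorem \ref{main}(i)]
A PVM $\Pi$ has at most $d$ outcomes, and $H(\I,\Pi)=0$. Put $A:=\sum_a\Pi_aU\Pi_a$. Two consecutive outcomes agree with probability $\tau(A^*A)\geq|\tau(A)|^2=1-\delta$. Let $s\leq\delta$ be the probability that they differ. The entropy rate is at most the conditional entropy of an outcome given the previous one, so Fano's inequality yields
\begin{equation}
H(U,\Pi)\leq h(s)+s\ln(d-1)\leq\ln2+\delta\ln d. \label{fano}
\end{equation}

Conversely, take a Haar-random basis $(e_j)$ and set $c:=|\langle e_1|U|e_1\rangle|^2$. Then $\E c=(d+|\tr U|^2)/(d(d+1))$, i.e., $\E(1-c)=\delta d/(d+1)$. Given $e_1$, the remaining squared moduli of the coordinates of $Ue_1$ are $1-c$ times those of a uniformly random unit vector in $\mathbb{C}^{d-1}$. The latter have mean entropy $\sum_{j=2}^{d-1}1/j\geq\ln(d/2)$ \cite{Jon90}. All basis vectors contribute equally on average, so
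\[
\HP(U)\geq\frac{\delta d}{d+1}\ln\frac d2\geq\delta\Big(\ln d-\ln2-\frac1{2e}\Big)\geq\delta\ln d-1.\qedhere
\]
\end{proof}

For general measurements we need an estimate that involves neither the number of outcomes nor the Markov property. It combines a continuity bound in the spirit of Alicki and Fannes \cite{AliFan04} with a telescoping argument like that of Leung and Smith \cite{LeuSmi09}.

\begin{proposition}[continuity]\label{cont}
For every POVM $\Pi$ and all $U,V\in\mathsf{U}(d)$,
\[
|H(U,\Pi)-H(V,\Pi)|\leq\sqrt{\delta(U^*V)}\ln(d+1)+\ln2.
\]
If $\Pi$ has rank one, then also $\Hd(U,\Pi)\leq\Phi(U)\ln(d+1)+\ln2$.
\end{proposition}

\begin{proof}
Fix two POVMs $(E_a)$ and $(F_b)$. Put $p_0(a,b):=\tau(E_a)\tau(F_b)$ and $f:=\ln(1+p_V/p_0)$, so that $0\leq f\leq\ln(d+1)$. Clearly, $J(V)\leq\sum p_Vf$. The relative entropy of $p_U$ with respect to $(p_0+p_V)/2$ is non-negative, which reads $J(U)\geq\sum p_Uf-\ln2$. Hence
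\begin{equation}
J(V)-J(U)\leq\sum_{a,b}(p_V-p_U)f+\ln2=\tr\big[\mathcal{M}(\mathcal{P}_V-\mathcal{P}_U)\big]+\ln2, \label{test}
\end{equation}
where $\mathcal{M}X:=\sum_{a,b}f(a,b)F_bXE_a$. The maps $X\mapsto F_bXE_a$ are positive semi-definite operators on the space of matrices, and their sum is the identity. Thus $0\leq\mathcal{M}\leq\ln(d+1)$, and, by symmetry between $U$ and $V$,
\begin{equation}
|J(V)-J(U)|\leq\sqrt{\delta(U^*V)}\ln(d+1)+\ln2. \label{onestep}
\end{equation}

Now replace the $n-1$ occurrences of $U$ in (\ref{process}) by $V$, one at a time. At a given step $K''_bUK'_a$ becomes $K''_bVK'_a$, where $a$ and $b$ are the strings recorded before and after that occurrence. The operators $E_a:=K'_a(K'_a)^*$ and $F_b:=(K''_b)^*K''_b$ form two POVMs once zeros are discarded. The law of the whole string changes from $p_U$ to $p_V$. As the marginals stay fixed, the change in its entropy is bounded by (\ref{onestep}). Summing over the steps, dividing by $n$ and letting $n\to\infty$, we get the first assertion.

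For the second, take $E=F=\Pi$ and $V=\I$. Then $f$ is symmetric and $p_{U^*}(a,b)=p_U(b,a)$. We may therefore replace $\mathcal{P}_U$ in (\ref{test}) by $(\mathcal{P}_U+\mathcal{P}_{U^*})/2$. The claim follows from (\ref{rankone}) and (\ref{eigen}).
\end{proof}

This proves the upper bounds in Theorem \ref{main}(ii) and (iii).

\section{Bases with prescribed unbiasedness\label{BASES}}

Say that two orthonormal bases of $\mathbb{C}^n$ are \textsl{at distance} $s$ if every squared overlap between them is $0$ or $n^{-s}$. A vector of one basis, measured in the other, then gives an outcome of entropy $s\ln n$. A basis is at distance $0$ from itself, and distance $1$ means mutual unbiasedness. The distances $1/2$ and $1$ turn out to be assignable at will.

\begin{theorem}\label{graph}
Let $\Gamma$ be a simple graph on $\{1,\ldots,k\}$, let $q$ be an odd prime, and put $n:=q^{2^k}$. There are orthonormal bases $B_1,\ldots,B_k$ of $\mathbb{C}^n$ such that, for $a\neq b$, the bases $B_a$ and $B_b$ are at distance $1/2$ if $ab$ is an edge of $\Gamma$, and at distance $1$ otherwise.
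\end{theorem}

The proof uses two standard tools: Pauli strings with a given commutation graph, here taken over a finite field, and the coset states of quantum coding theory \cite{CalSho96}. The statement was suggested by a result of Applebaum and Arkis \cite{AppArk18}, who showed that sufficiently long secrets can be conditionally disclosed at a constant rate for every predicate.

\begin{proof}
Let $L:=(\mathbb{F}_q^2)^{\otimes k}$, a vector space of dimension $N:=2^k$ with $n$ elements. Let $X_a$ and $Z_a$ act on its $a$-th factor as $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. Define
\[
g_a:=X_a\prod_{b<a,\ ab\notin\Gamma}Z_b,\qquad L_a:=\ker(g_a-\I).
\]
Each $g_a$ is an involution. For $a\neq b$, the maps $g_a$ and $g_b$ commute if $ab\in\Gamma$ and anticommute otherwise. Moreover, $Z_a$ anticommutes with $g_a$ and commutes with every other $g_b$.

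It follows that $Z_a$ exchanges the two eigenspaces of $g_a$, so $\dim L_a=N/2$. If $ab\in\Gamma$, then $Z_a$ and $Z_b$ permute the four joint eigenspaces of $g_a$ and $g_b$ transitively, so $\dim(L_a\cap L_b)=N/4$. If $ab\notin\Gamma$, then a common fixed vector satisfies $v=g_ag_bv=-g_bg_av=-v$, so $L_a\cap L_b=\{0\}$.

Label the standard basis of $\mathbb{C}^n$ by the elements of $L$. Let $B_a$ consist of the vectors
\[
n^{-1/4}\sum_{v\in L_a}\chi(v)\,|z+v\rangle,
\]
where $z$ runs over representatives of the cosets of $L_a$, and $\chi$ over the characters of $L_a$. This is an orthonormal basis. The supports of a vector from $B_a$ and a vector from $B_b$ are disjoint or meet in a coset of $L_a\cap L_b$. In the latter case the inner product is, up to a phase, $n^{-1/2}$ times the sum of a character of $L_a\cap L_b$. Every non-zero squared overlap therefore equals $|L_a\cap L_b|^2/n$, which is $n^{-1/2}$ on edges and $n^{-1}$ on non-edges.
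\end{proof}

These bases convert a change in the statistics of a measurement into entropy. Let $\Pi$ be a normalized rank-1 POVM on $\mathbb{C}^\ell$ with unit vectors $\varphi_1,\ldots,\varphi_k$. The vectors $\varphi_a\otimes e$, where $e\in B_a$, define a normalized rank-1 POVM $\Pi^\Gamma$ on $\mathbb{C}^\ell\otimes\mathbb{C}^n$.

\begin{proposition}[amplification]\label{amp}
For every $W\in\mathsf{U}(\ell)$, with $p_W$ given by (\ref{joint}) for $E=F=\Pi$,
\[
\Hd(W\otimes\I_n,\Pi^\Gamma)\geq\frac{\ln n}{2}\sum_{(a,b):\ a=b\text{ or }ab\in\Gamma}\big(p_{\I}(a,b)-p_W(a,b)\big)-\ln\ell.
\]
\end{proposition}

\begin{proof}
The probability of passing from $(a,e)$ to $(b,e')$ is $k\,p_W(a,b)\,|\langle e'|e\rangle|^2$. If $s_{ab}$ is the distance between $B_a$ and $B_b$, the chain rule gives
\[
H(W\otimes\I_n,\Pi^\Gamma)=H(W,\Pi)+\ln n\sum_{a,b}p_W(a,b)s_{ab}.
\]
Subtracting the same formula for $W=\I$, we obtain
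\[
\Hd(W\otimes\I_n,\Pi^\Gamma)=\Hd(W,\Pi)+\ln n\sum_{a,b}\big(p_{\I}(a,b)-p_W(a,b)\big)(1-s_{ab}).
\]
The factor $1-s_{ab}$ is $1$ on the diagonal, $1/2$ on edges and $0$ elsewhere. It remains to note that $p_{\I}(a,a)\geq p_W(a,a)$, and that $\Hd(W,\Pi)\geq-\ln\ell$ by (\ref{rankone}).
\end{proof}

\section{POVM-dynamical entropy: high dimensions\label{HIGH}}

It is convenient to pass from unitaries to probability measures on the unit circle. Write $[\lambda]$ for the point mass at $\lambda$, and $\mu_U:=\frac1d\sum_j[\lambda_j]$. For a probability measure $\mu$, put $\delta(\mu):=1-|\int z\,d\mu|^2$, and let $\Phi(\mu)$ be the largest eigenvalue of the operator on $L^2(\mu)$ with kernel $1-\re z\overline w$. For $\mu=\mu_U$ these are $\delta(U)$ and $\Phi(U)$.

Both functions are weakly continuous. For $\Phi$ this holds because the non-zero eigenvalues of the operator are those of $\operatorname{diag}(1,-1,-1)$ times the Gram matrix of $1,\re z,\operatorname{Im}z$ in $L^2(\mu)$.

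Choose $U_d\in\mathsf{U}(d)$, for all $d\geq2$, with $\mu_{U_d}\to\mu$ weakly, and set
\[
\overline\kappa(\mu):=\liminf_{d\to\infty}\frac{\HR(U_d)}{\ln d},\qquad
\widehat\kappa(\mu):=\liminf_{d\to\infty}\frac{\HA(U_d)}{\ln d}.
\]

\begin{proposition}\label{rates}
The functions $\overline\kappa$ and $\widehat\kappa$ do not depend on the choice of $(U_d)$. They are weakly continuous and concave.
\end{proposition}

\begin{proof}
Let $\mathsf{w}$ be the quadratic Wasserstein distance for the chordal metric; it metrizes weak convergence. Given $U,V\in\mathsf{U}(d)$, conjugate them to diagonal matrices with optimally matched eigenvalues. Then
\[
\delta(U^*V)\leq2-2\re\tau(U^*V)=\mathsf{w}(\mu_U,\mu_V)^2.
\]
By Proposition \ref{cont}, both entropies satisfy $|\mathcal{H}(U)-\mathcal{H}(V)|\leq\mathsf{w}(\mu_U,\mu_V)\ln(d+1)+\ln2$. So the two functions are well defined and $1$-Lipschitz for $\mathsf{w}$. Concavity follows from (\ref{sum}), applied to summands of dimensions $\lfloor\omega d\rfloor$ and $d-\lfloor\omega d\rfloor$ with $0<\omega<1$.
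\end{proof}

A single operator of higher rank will suffice for part (iii). Given a normalized rank-1 POVM $\Pi$ and $0<\epsilon\leq1$, let $\Pi_{(\epsilon)}$ consist of the operators $\epsilon\Pi_a$ together with $(1-\epsilon)\I$, the latter omitted if $\epsilon=1$. This amounts to measuring $\Pi$ at random times, a protocol whose study was proposed in \cite{Ortetal22}.

The measurement times form a Bernoulli process, which contributes $h(\epsilon)$ to the entropy rate for every $U$. Given these times, the outcomes form a Markov chain with uniform marginals, and a gap of length $r$ contributes $H(U^r,\Pi)$. In $n$ steps the expected number of such gaps is $(n-r)_+\gamma_r$, where $\gamma_r:=\epsilon^2(1-\epsilon)^{r-1}$. Hence
\begin{equation}
\Hd(U,\Pi_{(\epsilon)})=\sum_{r\geq1}\gamma_r\,\Hd(U^r,\Pi). \label{lazy}
\end{equation}
For $\lambda,\lambda'$ on the unit circle and $c:=|\lambda-\lambda'|$, summing a geometric series gives
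\begin{equation}
K_\epsilon(\lambda,\lambda'):=\sum_{r\geq1}\gamma_r\big(1-\re(\lambda\overline{\lambda'})^r\big)=\frac{\epsilon(2-\epsilon)c^2}{2(\epsilon^2+(1-\epsilon)c^2)}. \label{kernel}
\end{equation}

\begin{proposition}[Gaussian lower bound]\label{gauss}
Let $\mu=\sum_{j=1}^m\omega_j[\lambda_j]$ have positive rational weights, let $0<\epsilon\leq1$, and put
\[
Q_\epsilon(s):=\sum_{j,l=1}^m\sqrt{\omega_j\omega_l}\,K_\epsilon(\lambda_j,\lambda_l)\,s_js_l\qquad(s\in\mathbb{R}^m).
\]
If $G$ is a standard Gaussian vector in $\mathbb{R}^m$, then
\[
\overline\kappa(\mu)\geq\tfrac12\E\,Q_1(G)_+\qquad\text{and}\qquad\widehat\kappa(\mu)\geq\tfrac12\E\,Q_\epsilon(G)_+.
\]
\end{proposition}

\begin{proof}
Take $\ell$ such that all $\ell\omega_j$ are integers, and a diagonal $W\in\mathsf{U}(\ell)$ with $\mu_W=\mu$. Let $\Pi$ be the POVM with the $k=2^\ell$ vectors $\varphi_a:=a/\sqrt\ell$, where $a\in\{\pm1\}^\ell$. Define $S_j(a,b):=(\ell\omega_j)^{-1/2}\sum_i a_ib_i$, the sum running over the $\ell\omega_j$ coordinates assigned to $\lambda_j$. Then
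\[
p_{W^r}(a,b)=\frac{\ell}{k^2}|\langle\varphi_b|W^r|\varphi_a\rangle|^2=\frac1{k^2}\Big|\sum_j\sqrt{\omega_j}\,\lambda_j^rS_j(a,b)\Big|^2,
\]
and consequently
\[
\Delta(a,b):=\sum_{r\geq1}\gamma_r\big(p_{\I}(a,b)-p_{W^r}(a,b)\big)=\frac{Q_\epsilon(S(a,b))}{k^2}.
\]
The function $\Delta$ is symmetric, and it is non-negative on the diagonal. Let $\Gamma$ join $a\neq b$ exactly when $\Delta(a,b)>0$. Proposition \ref{amp}, formula (\ref{lazy}) and $\sum_r\gamma_r=\epsilon\leq1$ give
\[
\Hd\big(W\otimes\I_n,(\Pi^\Gamma)_{(\epsilon)}\big)\geq\frac{\ln n}2\,\E\,Q_\epsilon(S)_+-\ln\ell,
\]
where $a$ and $b$ are independent and uniform. For $\epsilon=1$ this measurement is normalized and of rank one.

Keep $\ell$ fixed. For large $d$, let $q$ be the largest prime with $\ell q^{2^k}\leq d$, put $n=q^{2^k}$, and take $U_d:=(W\otimes\I_n)\oplus\I_{d-\ell n}$. The ratio of consecutive primes tends to one, so $\ell n/d\to1$ and $\mu_{U_d}\to\mu$. By (\ref{sum}), both asserted bounds hold with $S$ in place of $G$.

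Finally, let $\ell\to\infty$. The $S_j$ are independent normalized sums of independent signs, so $S$ converges to $G$ in distribution. Since $\E S_j^4\leq3$, the variables $Q_\epsilon(S)_+$ are uniformly integrable, and their expectations converge to $\E\,Q_\epsilon(G)_+$.
\end{proof}

Consider first a measure $\mu=\omega[\lambda]+\omega'[\lambda']$ with $c:=|\lambda-\lambda'|>0$. Here $Q_\epsilon(G)=2\sqrt{\omega\omega'}K_\epsilon(\lambda,\lambda')G_1G_2$ and $\E(G_1G_2)_+=1/\pi$. By (\ref{kernel}), $K_1=c^2/2$, while $K_\epsilon\geq c/2$ for $\epsilon=\min(c,1)$. Thus
\begin{equation}
\overline\kappa(\mu)\geq\frac{\sqrt{\omega\omega'}\,c^2}{2\pi},\qquad
\widehat\kappa(\mu)\geq\frac{\sqrt{\omega\omega'}\,c}{2\pi}. \label{two}
\end{equation}
By continuity, this holds for irrational weights too.

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}(ii) and (iii)]
We first show that, for every $\mu$,
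\begin{equation}
\overline\kappa(\mu)\geq\frac{\Phi(\mu)}{2\sqrt3},\qquad\widehat\kappa(\mu)\geq\frac{\sqrt{\delta(\mu)}}{4\pi}. \label{limit}
\end{equation}
By continuity, we may assume that $\mu$ is uniform on $m\geq3$ distinct points $\lambda_j$.

According to (\ref{eigen}), $Q_1(G)$ has the law of $\Phi(\mu)(G_1^2-\beta G_2^2-(1-\beta)G_3^2)$. The expectation of its positive part is convex in $\beta$ and invariant under $\beta\mapsto1-\beta$, so it is smallest at $\beta=1/2$. The variable $Y:=(G_2^2+G_3^2)/2$ is exponential with mean one. Since $G_1^2-Y$ is centred,
\[
\E(G_1^2-Y)_+=\E(Y-G_1^2)_+=\E e^{-G_1^2}=1/\sqrt3.
\]
Proposition \ref{gauss} now gives the first inequality in (\ref{limit}).

For the second, put $c_{jl}:=|\lambda_j-\lambda_l|$ and define $\sigma_j>0$ by
\[
\sigma_j^2:=\frac1m\sum_lc_{jl}^2=\delta(\mu)+\Big|\lambda_j-\int z\,d\mu\Big|^2\geq\delta(\mu).
\]
We split $\mu$ into pieces with at most two atoms:
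\[
\mu=\frac1{2m^2}\sum_{j,l}\Big(\frac{c_{jl}^2}{\sigma_j^2}[\lambda_j]+[\lambda_l]\Big).
\]
The bounds (\ref{two}) are homogeneous of degree one in the weights, so concavity yields
\[
\widehat\kappa(\mu)\geq\frac1{4\pi m^2}\sum_{j,l}\frac{c_{jl}^2}{\sigma_j}=\frac1{4\pi m}\sum_j\sigma_j\geq\frac{\sqrt{\delta(\mu)}}{4\pi}.
\]

It remains to prove uniformity in $U$. If no sequence $\varepsilon_d\to0$ worked, one of the two lower bounds would fail with a fixed $\varepsilon>0$ for unitaries of unbounded dimension. Along a subsequence their spectral measures converge to some $\mu$. Complete this subsequence to a sequence indexed by all $d$ with the same limit. As $\delta$ and $\Phi$ are continuous, this contradicts (\ref{limit}).
\end{proof}

Both enlargements of the class of measurements are visible at the leading order.

\begin{corollary}\label{gap}
As $d\to\infty$,
\[
\sup_{U\in\mathsf{U}(d)}\frac{\HR(U)-\HP(U)}{\ln d}\geq\frac1{4\pi^2}-o(1),\qquad
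\sup_{U\in\mathsf{U}(d)}\frac{\HA(U)-\HR(U)}{\ln d}\geq\frac1{16\pi^2}-o(1),
\]
and both suprema are at most $1/4+o(1)$.
\end{corollary}

\begin{proof}
For two atoms, $\delta=\omega\omega'c^2$ and $\Phi=\sqrt{\omega\omega'}c^2/2$. If $c=2$, then (\ref{two}) gives $\overline\kappa\geq\sqrt\delta/\pi$. Choose the weights so that $\sqrt\delta=1/(2\pi)$, and apply Theorem \ref{main}(i). If instead $\omega=\omega'$, then $\Phi=\delta$ and $\widehat\kappa\geq\sqrt\delta/(2\pi)$. Choose $c$ so that $\sqrt\delta=1/(4\pi)$, and apply Theorem \ref{main}(ii). The last assertion follows from parts (i) and (iii), since $\sqrt\delta-\delta\leq1/4$.
\end{proof}

\section{POVM-dynamical entropy: qubits\label{QUBITS}}

In dimension two, a rank-1 POVM never does better than the average of the PVMs determined by its vectors.

\begin{theorem}\label{qubit}
For every $U\in\mathsf{U}(2)$ we have $\HR(U)=\HP(U)$.
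\end{theorem}

\begin{proof}
Represent $U$ by a rotation $O$ of the Bloch sphere, and a rank-1 POVM by a random unit Bloch vector $\xi$ with $\E\xi=0$. For an independent copy $\xi'$ we have $J(U)=\E\,g(\xi'\cdot O\xi)$, where
\[
g(u):=(1+u)\ln(1+u)=u+\sum_{r\geq2}\frac{(-u)^r}{r(r-1)}
\]
converges uniformly on $[-1,1]$. Put $M_r:=\E\,\xi^{\otimes r}$. Since $O^{\otimes r}$ is an isometry,
\[
\E(\xi'\cdot\xi)^r-\E(\xi'\cdot O\xi)^r=\tfrac12\|M_r-O^{\otimes r}M_r\|^2.
\]
As $M_1=0$, formula (\ref{rankone}) becomes
\begin{equation}
\Hd(U,\Pi)=\sum_{r\geq2}\frac{(-1)^r}{2r(r-1)}\|M_r-O^{\otimes r}M_r\|^2. \label{series}
\end{equation}
Dropping the odd terms and applying Jensen's inequality to the even ones, we get
\[
\Hd(U,\Pi)\leq\E\sum_{r\geq2\text{ even}}\frac{\|\xi^{\otimes r}-(O\xi)^{\otimes r}\|^2}{2r(r-1)}.
\]
By (\ref{series}), the sum under the expectation is the dynamical entropy of $U$ with respect to the PVM with Bloch vectors $\pm\xi$. It is therefore at most $\HP(U)$.
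\end{proof}

Together with the known formula for $\HP$ \cite{Slo03,SloSzc17}, this gives $\HR(U)=h(\min(\delta(U),1/2))$ on $\mathsf{U}(2)$.

\section{POVM-dynamical entropy: Toffoli gates\label{TOFFOLI}}

Let $T_d:=\I-2|v\rangle\langle v|$ for a unit vector $v\in\mathbb{C}^d$. When $d$ is a power of two, this reflection is conjugate to the generalized Toffoli gate, i.e., to \textrm{NOT} on one qubit controlled by all the others. Its entropy is smaller than the error terms of Theorem \ref{main}, but a direct analysis is possible. Set
\[
\Lambda:=\max_{y\geq0}\frac{y}{\cosh y}=0.6627434\ldots
\]
The same maximum gives the entanglement capacity $2\Lambda/\ln2\approx1.9123$ of the Ising interaction \cite{Duretal01,Chietal02}, and our upper bound uses the same scalar inequality as \cite{Chietal02}.

\begin{theorem}\label{toffoli}
The following statements hold.
\begin{enumerate}
\item[(i)] For $d\geq4$ and $\delta=4(d-1)/d^2$ we have $\HP(T_d)=h(\delta)+\delta\ln(d-1)$. In particular, $\HP(T_d)\sim8\ln d/d$.
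\item[(ii)] $\HR(T_d)\leq8\Lambda/\sqrt d$ for every $d\geq2$, where $8\Lambda=5.301947\ldots$
\item[(iii)] $\HR(T_d)>\HP(T_d)$ for every $d\geq32$.
\item[(iv)] $\liminf_{d\to\infty}\sqrt d\,\HR(T_d)\geq\frac23\sqrt{11}\ln11=5.301945\ldots$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $h(s)+s\ln(d-1)$ increases on $[0,1-1/d]$, and $\delta=\delta(T_d)$ lies in this interval for $d\geq4$. So (\ref{fano}) gives the upper bound. It is attained in a basis in which all coordinates of $v$ equal $1/\sqrt d$.

(ii) Describe a rank-1 POVM by a random vector $x=\alpha_xv+x'$ with $x'\perp v$, choosing phases so that $\alpha_x\geq0$. Then
\[
\E\alpha_x^2=1/d,\qquad\E\,\alpha_xx'=0,\qquad\E|x'\rangle\langle x'|=(\I-|v\rangle\langle v|)/d.
\]
For an independent copy $y$, put $b:=\alpha_x\alpha_y$ and $u:=\langle y'|x'\rangle$. The two amplitudes in (\ref{rankone}) are $u-b$ and $u+b$, so pairs with $b=0$ contribute nothing. Let $\widetilde\E$ denote expectation with respect to the probability density $d^2b^2$, and let $X:=u/b$. The identities above show that $\widetilde\E|X|^2\leq d-1$ and that $\widetilde\E[X\mid x]=\widetilde\E[X\mid y]=0$.

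With $\psi(z):=\eta(|z-1|^2)-\eta(|z+1|^2)$ we have
\[
\eta(|u-b|^2)-\eta(|u+b|^2)=b^2\big(\psi(X)+4(\re X)(\ln\alpha_x^2+\ln\alpha_y^2)\big).
\]
The last term averages to zero, because both conditional means of $X$ vanish. Hence
\begin{equation}
d\,\Hd(T_d,\Pi)=\widetilde\E\,\psi(X). \label{psi}
\end{equation}
Moreover,
\begin{equation}
\psi(z)=\int_{-1}^1\re(z+s)\,\big(4\ln|z+s|+2\big)\,ds. \label{psiint}
\end{equation}
Let $Z:=X+s$, with $s$ independent and uniform on $[-1,1]$. Then $\widetilde\E Z=0$ and $\widetilde\E|Z|^2\leq d$. Applying $|y|\leq\Lambda\cosh y$ to $y=\ln(|Z|/\sqrt d)$, we obtain
\[
\widetilde\E\,\psi(X)=8\,\widetilde\E\Big[(\re Z)\ln\frac{|Z|}{\sqrt d}\Big]\leq4\Lambda\,\widetilde\E\Big[\frac{|Z|^2}{\sqrt d}+\sqrt d\Big]\leq8\Lambda\sqrt d.
\]

(iii) For real $t$, write $\psi(t)=8t\ln|t|+4t+\rho(t)$. The function $\rho$ is odd and continuous. For $t\geq1$, (\ref{psiint}) gives
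\[
\rho(t)=\int_0^1\big(\phi(t+s)+\phi(t-s)-2\phi(t)\big)\,ds,\qquad\phi(t):=4t\ln t.
\]
Since $\phi''$ is positive and decreasing, so is $\rho$ on $[1,\infty)$. In particular, $\rho$ is bounded on $\mathbb{R}$. Also $\rho(1)=8\ln2-4>3/2$ and $\rho(2)=18\ln3-16\ln2-8<1$.

Identify $v^\perp$ with the complexification of $\mathbb{R}^{d-1}$. Let $w$ be uniform on a finite list of unit vectors in $\mathbb{R}^{d-1}$, with
\begin{equation}
\E w=0,\qquad\E\,ww^{\mathsf{T}}=\I/(d-1). \label{design}
\end{equation}
Then $x:=(v+\sqrt{d-1}\,w)/\sqrt d$ defines a normalized rank-1 POVM. For it, $\widetilde\E=\E$ and $X=(d-1)\,w\cdot w'$, where $w'$ is an independent copy of $w$. So (\ref{psi}) reads
\begin{equation}
d\,\Hd(T_d,\Pi)=8\,\E[X\ln|X|]+\E\rho(X). \label{real}
\end{equation}
The optimal PVM from (i) is of this form, with $X=d-1$ with probability $1/d$ and $X=-1$ otherwise. For it $\E\rho(X)\leq-(1-2/d)\rho(1)$, so for $d\geq32$,
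\begin{equation}
d\,\HP(T_d)<\frac8d(d-1)\ln(d-1)-1. \label{pvm}
\end{equation}

Now regard $\mathbb{R}^{d-1}$ as the space of vectors in $\mathbb{R}^d$ with zero sum. Let $w$ be the centred and normalized indicator of a random two-element subset of $\{1,\ldots,d\}$. Permutation invariance implies (\ref{design}). If the two subsets share $j$ elements, then $X$ takes the value
\[
X_j=\frac{(d-1)(dj-4)}{2(d-2)}.
\]
The case $j=1$ has probability $4(d-2)/(d(d-1))$. We have $X_0<-2$ and $X_2>X_1>|X_0|$, so $\E\rho(X)\geq-\rho(2)>-1$. Since $\E X=0$, we may replace $\ln|X|$ by $\ln|X/X_0|$ in (\ref{real}) and then drop the positive term $j=2$. This gives
\begin{equation}
d\,\HR(T_d)>\frac8d\cdot2(d-4)\ln\frac{d-4}4-1. \label{pairs}
\end{equation}
The difference $2(d-4)\ln\frac{d-4}4-(d-1)\ln(d-1)$ equals $56\ln7-31\ln31>2$ at $d=32$. Its derivative $1+\ln\frac{(d-4)^2}{16(d-1)}$ is positive for $d\geq32$. Comparing (\ref{pvm}) with (\ref{pairs}) proves (iii).

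(iv) We adapt the construction of Steiner equiangular tight frames \cite{Ficetal12}. Let $q$ be a prime and $d-1=11q(q+1)$. Write $\mathbb{R}^{d-1}$ as a direct sum of copies of $\mathbb{R}^{11}$, one for each line of the affine plane $\mathbb{F}_q^2$. Fix twelve unit vectors forming a centred regular simplex in $\mathbb{R}^{11}$.

Choose a point of the plane uniformly at random. On each of the $q+1$ lines through it place an independent uniformly chosen vertex of the simplex, and put zero on all other lines. Dividing by $\sqrt{q+1}$ gives a unit vector $w$. A given line is used with probability $1/q$, so (\ref{design}) holds.

With probability $1-q^{-2}$, the points chosen for $w$ and $w'$ differ, and then they share exactly one line. In this case $X=11q$ with probability $1/12$, and $X=-q$ otherwise. This event contributes $(1-q^{-2})\frac{11}{12}q\ln11$ to $\E[X\ln|X|]$, and $11(q^2-1)$ to $\E X^2=d-1$.

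The complementary event thus contributes $11(q+1)$ to $\E X^2$. By the Cauchy--Schwarz inequality and $|X|\leq d$, its contribution to $\E[X\ln|X|]$ has modulus at most $q^{-2}+q^{-1}\sqrt{11(q+1)}\ln d=o(1)$. From (\ref{real}) we conclude that
\[
d\,\Hd(T_d,\Pi)=\tfrac{22}3\,q\ln11+O(1)=\big(\tfrac23\sqrt{11}\ln11\big)\sqrt d+O(1).
\]
For general $d$, take the largest dimension $d'\leq d$ of this form. Then $d'/d\to1$, and we apply (\ref{sum}) to $T_d=T_{d'}\oplus\I$.
\end{proof}

\section{Conclusions}

The two invariants of \cite{SloSzc17} are different. They agree for qubits (Theorem \ref{qubit}), but in high dimension their difference can be of order $\ln d$ (Corollary \ref{gap}) and their ratio of order $\sqrt d/\ln d$ (Theorem \ref{toffoli}). Measurements of arbitrary rank lead to a third invariant. Theorem \ref{main} estimates all three for every unitary, to within constant factors and an error $o(\ln d)$.

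The three laws also bear on which invariant is closest to the Kolmogorov--Sinai entropy. The entropy of the time-$t$ map of a classical flow is proportional to $|t|$. Take a fixed, compactly supported energy distribution with standard deviation $\sigma>0$, and let $\mu_t$ be its image under $E\mapsto e^{-itE}$. As $t\to0$, both $\delta(\mu_t)$ and $\Phi(\mu_t)$ are of order $t^2$, which is the scaling of the Zeno effect. By contrast, $\sqrt{\delta(\mu_t)}\sim\sigma|t|$. Thus, after dividing by $\ln d$ and letting $d\to\infty$, only $\HA$ is of the classical order $|t|$ at short times.

We have not determined the exact coefficients of $\ln d$ in Theorem \ref{main}(ii) and (iii), nor shown that the lower limits defining $\overline\kappa$ and $\widehat\kappa$ are limits. Theorem \ref{graph} uses very large dimensions, so our argument gives no useful rate for $\varepsilon_d$. Finally, the least dimension in which $\HR\neq\HP$ lies between $3$ and $32$; we have not tried to optimize the upper end.

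\end{document}
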